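# ASYMPTOTICALLY SHARP LIMITS ON THE VALUE OF DATA IN TWO-STAGE LIKELIHOOD ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that new observations do not raise the optimal cost of a two-stage likelihood robust linear program, in the worst case over programs and true distributions on $n$ scenarios. Observations are i.i.d., and the relative likelihood parameter $\gamma'=e^{-c}$ is unchanged when data are added. For fixed $n$ and one observation added to $N\to\infty$ others, this probability is $(1+\log^{(n-1)}N+o(1))/(N+1)$, with an $(n-1)$-fold iterated logarithm, for every $c>0$. As $n\to\infty$, a guarantee of $(1-o(1))/(N+1)$ for all $N$ has its threshold at $c=\sqrt n$. For doubling the data, the guarantee jumps from $0$ to $1/2$ at $c\approx0.612n$. The usual chi-square calibration lies below this threshold. We construct allocation problems, with $N$ proportional to $n$, in which doubling the data moves the robust cost away from the true optimal cost with probability tending to one.

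## 1 INTRODUCTION AND MOTIVATION

A decision maker who optimizes against all distributions that fit the data pays for this protection with a conservative cost estimate. A common remedy is to collect more observations. In the likelihood robust optimization of Wang, Glynn, and Ye (2016), a special case of the $\phi$-divergence models of Ben-Tal et al. (2013), new observations shrink the ambiguity set. They also move its center, so the optimal cost can go up or down.

Love and Bayraksan (2013) raised this issue for the two-stage likelihood robust linear program (LRLP-2). They gave a sufficient condition for one more observation to lower the optimal cost, and an approximate, data-dependent lower bound on the probability of drawing such an observation. We ask how large a probability can be guaranteed by any argument.

Much is known about the statistics of these models at a given sample size. Lam (2019) and Duchi, Glynn, and Namkoong (2021) calibrate them by empirical likelihood, and Van Parys, Mohajerin Esfahani, and Kuhn (2021) prove a large-deviations optimality property. Comparisons between sample sizes usually concern expectations. Mak, Morton, and Wood (1999) show that the expected optimal value of a sample average approximation is monotone, while Loog, Viering, and Mey (2019) show that the expected risk of an empirical minimizer need not be.

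The closest later work is Love and Bayraksan (2016), which extends the sufficient condition to general $\phi$-divergences. Aigner et al. (2026) value a batch of observations under a Dirichlet prior, and give a numerical instance in which one observation raises a robust cost. To our knowledge, the worst-case probability of a decrease has not been determined before.

Let $n$ be the number of scenarios, $N$ the number of i.i.d. observations, and $e^{-c}$ the relative likelihood parameter. Our contributions are as follows.

1. For fixed $n$ and $N\to\infty$, the best guarantee for one more observation is $(1+\log^{(n-1)}N+o(1))/(N+1)$, uniformly in $c>0$ (Theorem 1).
2. If $n\to\infty$ and $c/\sqrt n\to\sigma$, the best constant $C$ in a guarantee $C/(N+1)$ valid for all $N$ tends to $\min\{1,\sigma^2\}$ (Theorem 2).
3. For $m$ more observations, with $m/N$ fixed and $n\to\infty$, no choice of $c$ guarantees more than $m/(N+m)+o(1)$. This value is attained if $c/n\to\infty$ (Theorem 3).
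4. If $N=km$ for a fixed integer $k$ and $n,c\to\infty$, the guarantee valid for all $m$ jumps from $0$ to $1/(k+1)$ when $c/n$ crosses an explicit constant $\kappa_k$. This constant exceeds the limit $1/2$ given by chi-square calibration (Theorem 4).

Section 2 defines the model and the guarantee, and Section 3 collects basic properties. Section 4 constructs two examples. Sections 5 and 6 show that they are asymptotically extremal, for one observation and for batches respectively. Section 7 concludes.

## 2 FORMULATION

Consider a two-stage stochastic linear program with scenarios $j=1,\dots,n$, where $n\ge2$, and a nonempty first-stage feasible set $X$. Let $f_j(x)$ be the first-stage cost plus the optimal second-stage cost in scenario $j$. We assume that each $f_j$ is finite and bounded below on $X$. The function
$$g(p)=\min_{x\in X}\sum_j p_jf_j(x)$$
is concave and upper semicontinuous on the probability simplex. Its maximum $\bar z$ is the cost of protecting against every distribution.

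A sample $U$ has size $|U|$, counts $U_j$, and empirical distribution $q^U_j=U_j/|U|$. Its log-likelihood ratio is
$$\Lambda_U(p)=\sum_{j:U_j>0}U_j\log\frac{q^U_j}{p_j}=|U|\,D_{KL}(q^U,p).$$
Given a relative likelihood parameter $0<\gamma'<1$, put $c=\log(1/\gamma')$. By the minimax theorem (Sion 1958), the optimal cost of LRLP-2 is
$$z(U)=\min_{x\in X}\ \max_{p:\Lambda_U(p)\le c}\ \sum_jp_jf_j(x)=\max\{g(p):\Lambda_U(p)\le c\}.\tag{1}$$
Love and Bayraksan (2013) recommend the chi-square calibration $c=\chi^2_{n-1,1-\alpha}/2$.

Let $\omega_1,\omega_2,\dots$ be i.i.d. with true distribution $\pi$. Throughout, $T$ consists of the first $N\ge1$ observations, $B$ of the next $m\ge1$, and $S$ of all $M=N+m$. We write $z_N=z(T)$ and $z_M=z(S)$. The quantity of interest is
$$\Pi(n,N,m,c)=\inf\ \mathbb P(z_M\le z_N),$$
where the infimum is over all programs and all $\pi$ on $n$ scenarios.

Some ties must be allowed, since $g$ may be constant. We say that the new data *help* if $z_M<z_N$ or $z_N=\bar z$. This implies $z_M\le z_N$. All our lower bounds are proved for the probability that the data help, so the theorems hold with either event in the definition of $\Pi$. Both probabilities are continuous in $\pi$, so restricting $\pi$ to be strictly positive also changes nothing.

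## 3 BASIC PROPERTIES

For each sample $U$, fix a maximizer $p^U$ on the right of (1) that depends only on the counts. For observed scenarios, put
$$a^U_j=\log(q^U_j/p^U_j).$$
Sums weighted by the counts or frequencies of a sample run over its observed scenarios.

### 3.1 Likelihood Identities

Let $\phi(t)=t-1-\log t\ge0$. Since $p$ has total mass one,
$$\Lambda_U(p)\ge\sum_jU_j\,\phi(p_j/q^U_j).\tag{2}$$
If every scenario observed in $U$ is observed in $V$, then
$$\Lambda_U(p)=\Lambda_U(q^V)+\sum_jU_j\log(q^V_j/p_j).\tag{3}$$

Jensen's inequality gives $D_{KL}(q,p)\le\log\big(1+\sum_j(q_j-p_j)^2/p_j\big)$. We use two consequences. First, $\mathbb E\Lambda_U(\pi)\le n-1$ for an i.i.d. sample from $\pi$. Second, suppose $U$ arises from $V$ by adding or deleting one copy of a scenario $j$ observed in $V$. Then $q^U-q^V=\pm(\mathbf e_j-q^V)/|U|$, where $\mathbf e_j$ is the $j$th unit vector, so
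$$\Lambda_U(q^V)\le\frac{|V|-V_j}{|U|\,V_j}\le1.\tag{4}$$
The first inequality is strict unless $V_j=|V|$. For $m=1$, (3) and (4) give
$$\Lambda_T(p^S)\le1+\sum_{i\le N}a^S_{\omega_i}\le c+1-a^S_{\omega_M}.\tag{5}$$

### 3.2 Optimality Conditions

Part (b) below is a Pythagorean inequality of the kind familiar from information projections (Csiszár and Matúš 2003). Part (c), which we need only as a tool, is the condition in Proposition 2 of Love and Bayraksan (2013) without its factor $(N+1)/N$.

**Proposition 1**

(a) If $\Lambda_U(r)<c$, then $g(r)<z(U)$ or $z(U)=\bar z$. In particular, the data help whenever $\Lambda_T(p^S)<c$.

(b) If $z(U)<\bar z$, then $\Lambda_U(p^U)=c$, and every distribution $r$ with $g(r)\ge z(U)$ satisfies
$$\sum_jU_j\,\phi(r_j/p^U_j)\le\Lambda_U(r)-c.$$

(c) Let $m=1$ and $z_N<\bar z$. If $\omega_M$ is observed in $T$ and $a^T_{\omega_M}>0$, then $z_M<z_N$.

*Proof.* (a) Suppose $g(r)\ge z(U)$ and $z(U)<\bar z$. A small step from $r$ toward a maximizer of $g$ stays feasible in (1). By concavity its value exceeds $z(U)$, a contradiction.

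(b) By (a), $\Lambda_U\ge c$ on the convex set $\{g\ge z(U)\}$. Hence $p^U$ minimizes $\Lambda_U$ on this set, with value $c$. Differentiating along the segment from $p^U$ to $r$ gives
$$\sum_jq^U_j\,r_j/p^U_j\le1.\tag{6}$$
Combine this with $\Lambda_U(r)-c=-\sum_jU_j\log(r_j/p^U_j)$.

(c) Let $g(r)\ge z_N$ and $\Lambda_S(r)<\infty$. The samples $S$ and $T$ contain the same scenarios. On these, put $w_j=q^T_jr_j/p^T_j$. By (6), $\sum_jw_j\le1$, so
$$\Lambda_S(r)=\sum_jS_j\log(q^S_j/w_j)+\sum_jS_ja^T_j\ge c+a^T_{\omega_M}>c.$$
Thus no $r$ with $g(r)\ge z_N$ is feasible for $S$. □

### 3.3 Leaving Out One Batch

Suppose $N=km$ for an integer $k$. Split $S$ into $k+1$ consecutive batches of size $m$, let $T_l$ be $S$ without batch $l$, and put $\Delta=\sum_{l=1}^{k+1}\Lambda_{T_l}(q^S)$. Every observation lies in exactly $k$ of the $T_l$. For any $p$ that is positive on the observed scenarios, (3) therefore yields
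$$\sum_{l=1}^{k+1}\Lambda_{T_l}(p)=\Delta+k\Lambda_S(p).\tag{7}$$
Averaging over deleted data is the device of Mak, Morton, and Wood (1999). It is useful here because $\Delta$ does not depend on the program.

**Proposition 2** If $N=km$, the data help with probability at least $\mathbb P(\Delta<c)/(k+1)$. In particular, if $c\ge(n-1)(N+1)/N$, then $\Pi(n,N,1,c)\ge1/(N+1)$.

*Proof.* If $\Delta<c$, then (7) shows that $\Lambda_{T_l}(p^S)<c$ for some $l$. These $k+1$ events are equally likely, and $T_{k+1}=T$. Proposition 1(a) gives the first claim.

For $m=1$, let $s$ be the number of distinct scenarios in $S$. If $s=1$, then $\Delta=0$. Otherwise (4) gives $\Delta<\sum_{j:S_j>0}(M-S_j)/N=(s-1)M/N\le c$. □

## 4 TWO EXAMPLES

### 4.1 A Ladder of Rare Favorable Scenarios

The first example has no decision at all. Define $v_1(t)=t$ and $v_{n+1}(t)=1+\log v_n(t)$. For $t\ge1$, the sequence $v_n(t)$ decreases to the only fixed point, which is $1$.

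**Proposition 3** Let $\beta=m/(N+m)$. For all $n,N,m$ and $c>0$,
$$\Pi(n,N,m,c)\le\beta\,v_n(1/\beta).$$

*Proof.* Let scenario $j$ have the constant cost $-R^j$, where $R=Ne^{c+1}$. Let $j$ be the highest index in $T$, and suppose that all indices in $B$ are lower. We claim that the cost rises.

By (2), $c\ge\phi(p^T_j/q^T_j)>-1-\log(p^T_j/q^T_j)$. Hence $p^T_j>1/R$, and $z_N<-R^{j-1}\le g(q^B)$. Put $r=(Np^T+mq^B)/M$. Joint convexity of $D_{KL}$ gives $\Lambda_S(r)\le\Lambda_T(p^T)\le c$. Since $g$ is linear, $z_M\ge g(r)>z_N$.

It remains to choose $\pi$ so that $W_n=\mathbb P(\max B\ge\max T)$ is at most $\beta v_n$, where $v_n=v_n(1/\beta)\in[1,M]$. With one scenario, $W_1=1=\beta v_1$. Given a distribution on $n$ scenarios, add a highest scenario with probability $s=(\log v_n)/M$, and scale the other probabilities by $1-s$. For the event to occur, the new scenario must appear in $B$ or not appear at all. Therefore
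$$W_{n+1}\le ms+(1-s)^MW_n\le\beta\log v_n+\beta=\beta v_{n+1}.\qquad\square$$

### 4.2 A Water Allocation Problem

One unit of water is divided in advance among $d\le n-1$ sites, so $X=\{x\ge0:\sum_{j\le d}x_j=1\}$. In scenario $j\le d$, a unit demand occurs at site $j$ and the shortfall is bought at unit price. Thus $f_j(x)=1-x_j$. In the other scenarios no stored water can be delivered, and $f_j(x)=1$. Hence
$$g(p)=1-\max_{j\le d}p_j.$$
Let $\pi$ be uniform on the $d$ sites. The true optimal cost is $z^*=1-1/d$.

**Proposition 4** Let $U$ be a sample of sites with $s$ distinct values and entropy $H_U=-\sum_jq^U_j\log q^U_j$. Put
$$b_U=\exp\Big(-H_U-\frac c{|U|}\Big)=\frac1d\exp\Big(-\frac{c-\Lambda_U(\pi)}{|U|}\Big).$$
Then $z(U)\le1-b_U$, with equality if $sb_U\le1$. In particular, equality holds if $\Lambda_U(\pi)\le c$.

*Proof.* If $\max_{j\le d}p_j=b$, then $\Lambda_U(p)\ge|U|(-H_U-\log b)$. Feasibility therefore forces $b\ge b_U$. If $sb_U\le1$, this bound is attained by giving mass $b_U$ to each observed site and the remainder to scenario $n$. □

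## 5 THE VALUE OF ONE OBSERVATION

In this section $m=1$ and $M=N+1$.

### 5.1 A Fixed Number of Scenarios

Write $\log^{(i)}$ for the $i$-fold iterated logarithm.

**Theorem 1** Fix $n\ge2$. As $N\to\infty$, uniformly in $c>0$,
$$\Pi(n,N,1,c)=\frac{1+\log^{(n-1)}N+o(1)}{N+1}.$$

*Proof.* Induction on $n$ gives $v_n(N+1)=1+\log^{(n-1)}N+o(1)$, so Proposition 3 supplies the upper bound.

For the lower bound, condition on $T$. If $z_N=\bar z$, every observation helps. Otherwise $\sum_jT_ja^T_j=c>0$, so some observed scenario has $a^T_j>0$. Repeating it helps, by Proposition 1(c). The data thus help with probability at least $u(\pi)=\mathbb E\min_{i\le N}\pi_{\omega_i}$.

Let $w_n=N\inf_\pi u(\pi)$, with the infimum over distributions on $n$ scenarios. Then $w_1=N$ and $w_n\le N$. Let $s$ be the smallest entry of $\pi$, and let $\pi'$ be the conditional distribution on the other $n-1$ scenarios. Splitting on whether that scenario is observed gives
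$$u(\pi)=s\big(1-(1-s)^N\big)+(1-s)^{N+1}u(\pi').$$
With $t=Ns$ and $w=w_{n-1}$, it follows that
$$Nu(\pi)\ge t(1-e^{-t})+(1-t/N)^{N+1}w.\tag{8}$$

Assume inductively that $w\to\infty$. If $t>2+\log w$, the first term in (8) exceeds $1+\log w$ for large $N$. If $t\le2+\log w$, then $t=O(\log N)$ and $t=o(w)$. Uniformly in such $t$, the right side of (8) is
$$t+(1-o(1))we^{-t}\ge1+\log w-o(1).$$
Hence $w_n\ge1+\log w_{n-1}-o(1)$, and so $w_n\ge1+\log^{(n-1)}N-o(1)$. □

The Tucson model of Love and Bayraksan (2013) has four scenarios. For programs of that size, the best general guarantee is $(1+\log\log\log N+o(1))/(N+1)$, whatever the level of robustness. With their $N=20$ and the 95% chi-square calibration, Propositions 2 and 3 place it between $0.047$ and $0.090$.

### 5.2 A Growing Number of Scenarios

The value $1/(N+1)$ in Proposition 2 is the probability that the next draw from a continuous distribution sets a record. We now find how much robustness is needed to guarantee it. We first show that a set containing many observations cannot have very small true probability, even if the set is chosen after seeing the data. Write $T_L=\sum_{j\in L}T_j$.

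**Proposition 5** Fix $\rho\in(0,1)$ and $\varepsilon>0$. With probability tending to one as $n\to\infty$, uniformly in $N$ and $\pi$, every set $L$ of scenarios with $T_L\ge\rho\sqrt n$ satisfies $N\pi(L)\ge\rho^2-\varepsilon$.

*Proof.* Put $\lambda_j=N\pi_j$ and $u=2\rho/\sqrt n$. We need only consider sets on which all $\lambda_j\le1$. For these,
$$N\pi(L)\ge uT_L-\sum_{j:\lambda_j\le1}(uT_j-\lambda_j)_+\ge2\rho^2-V_1-V_2,$$
where
$$V_1=\sum_{i\le N}(u-\lambda_{\omega_i})_+,\qquad V_2=\sum_{j:\lambda_j\le1}uT_j\,\mathbf 1\{T_j\ge2,\ uT_j>\lambda_j\}.$$
We have $\mathbb EV_1=\sum_j\lambda_j(u-\lambda_j)_+\le nu^2/4=\rho^2$. The terms of $V_1$ are independent and lie in $[0,u]$, so $\operatorname{Var}V_1\le u\rho^2\to0$.

Now consider term $j$ of $V_2$. If $\lambda_j\le2u$, its mean is at most $u\,\mathbb E[T_j(T_j-1)]\le u\lambda_j^2\le4u^3$. If $2u<\lambda_j\le1$, the term vanishes unless $T_j\ge3$ and $uT_j>\lambda_j$. In that case
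$$uT_j\le\frac{u^3T_j^3}{\lambda_j^2}\le\frac{5u^3\,T_j(T_j-1)(T_j-2)}{\lambda_j^2},$$
so its mean is at most $5u^3\lambda_j\le5u^3$. Thus $\mathbb EV_2\le5nu^3\to0$. The inequalities of Chebyshev and Markov finish the proof. □

**Theorem 2** If $n\to\infty$ and $c/\sqrt n\to\sigma\in[0,\infty]$, then
$$\inf_{N\ge1}\,(N+1)\,\Pi(n,N,1,c)\longrightarrow\min\{1,\sigma^2\}.$$

*Proof.* **Upper bound.** Proposition 3 with $N=1$ gives the bound $v_n(2)\to1$. For $\sigma<1$, use the allocation problem with $d=n-1$ and $N=\lceil c\rceil$. Let $Y=\sum_j\binom{S_j}2$ count the pairs of equal observations.

Suppose that $2Y\le c$ and that $\omega_M$ is not observed in $T$. Since $\log S_j\le S_j-1$, we have $H_S\ge\log M-2Y/M$. Thus $b_S\le1/M$, and $z_M=1-b_S$ by Proposition 4. Moreover, $MH_S=NH_T+M\log M-N\log N$ and $H_T\le\log N$. Hence
$$NM(H_S-H_T)=N(M\log M-N\log N-H_T)\ge NM\log\frac MN>N\ge c.$$
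This says that $b_S<b_T$, so $z_M>z_N$. Consequently,
$$M\,\mathbb P(z_M\le z_N)\le MN/d+M\,\mathbb P(2Y>c).$$

The first term tends to $\sigma^2$. For the second, $Y$ is a sum of pairwise independent indicators with bounded mean $\mu=MN/(2d)$, so $\mathbb EY^2\le\mu+\mu^2$. If $2Y>c$, then $Y\ge1$ and $M<c+2<4Y$. The second term is therefore at most $16(\mu+\mu^2)/M=8N(1+\mu)/d\to0$.

**Lower bound.** Let $\sigma>0$. Take any sequence of sample sizes, programs and true distributions, and let $P$ be the probability that the data help. Terms with $MP\ge1$ already satisfy the bound, so assume $MP<1$.

The idea is that the worst-case distribution either strongly discounts some observation or mildly discounts about $c$ or more of them. Each case gives a way for the last observation to help.

*Step 1: two helpful events.* Define
$$A=\Big\{\max_{i\le M}a^S_{\omega_i}\ge5\Big\},\qquad E_1=\{a^S_{\omega_M}\ge5\}.$$
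By exchangeability, $\mathbb P(E_1)\ge\mathbb P(A)/M$. By (5), the data help on $E_1$. If $5N+1\le c$, then (5) shows that they also help outside $A$, which contradicts $MP<1$. Hence $5N+1>c$, and $N\to\infty$.

Let $L=\{j:T_j>0,\ 0<a^T_j\le2\}$ if $z_N<\bar z$, and let $L=\emptyset$ otherwise. Put $E_2=\{\omega_M\in L\}$. Then $\mathbb P(E_2)=\mathbb E\pi(L)$, and the data help on $E_2$ by Proposition 1(c).

*Step 2: the events are disjoint.* On $E_2$, put $j=\omega_M$ and $t=p^T_j/p^S_j$. Here $z_M<z_N<\bar z$ and $S_j\ge2$. Apply Proposition 1(b) to $S$ with $r=p^T$, and then use (3) and (4):
$$2\phi(t)\le\Lambda_S(p^T)-c=\Lambda_S(q^T)+a^T_j\le3.$$
Since $\phi(4)>3/2$, we get $t<4$. Therefore
$$a^S_j=a^T_j+\log(q^S_j/q^T_j)+\log t<2+\log2+\log4<5,$$
and $E_1$ does not occur. We conclude that
$$MP\ge\mathbb P(A)+\mathbb E[N\pi(L)].\tag{9}$$

*Step 3: outside $A$, the set $L$ usually contains many observations.* Fix $K>1$ and $0<\varepsilon<1/4$. Let $G$ be the event that all of the following hold:

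- the data do not help;
- at most $K$ indices $i\le M$ have $a^S_{\omega_i}>1$;
- $a^S_{\omega_M}\ge-\log K$.

By (5) and exchangeability, the expected number of indices with $a^S_{\omega_i}>1$ is at most $MP<1$. Exchangeability also gives $\mathbb E\exp(-a^S_{\omega_M})=\mathbb E\sum_{j:S_j>0}p^S_j\le1$. Markov's inequality now yields $\mathbb P(G^c)\le1/M+2/K$.

Work on $G\setminus A$, with $N\ge1/\varepsilon$. For $i\le N$, put $t_i=p^S_{\omega_i}/p^T_{\omega_i}$. Because the data do not help, Proposition 1(b) applies to $T$ with $r=p^S$. Together with (5), it gives
$$\sum_{i\le N}\phi(t_i)\le1+\log K.$$
Since $\phi(e^y)\ge y^2/2$ for $y\ge0$, we have $\log t\le\varepsilon+\phi(t)/(2\varepsilon)$ for all $t>0$. Hence
$$a^T_{\omega_i}\le a^S_{\omega_i}+\frac1N+\log t_i\le1+2\varepsilon+\delta_i,\qquad \delta_i=4\cdot\mathbf 1\{a^S_{\omega_i}>1\}+\frac{\phi(t_i)}{2\varepsilon}.$$
The sum of the $\delta_i$ is at most $C=4K+(1+\log K)/(2\varepsilon)$. If $a^T_{\omega_i}>2$, then $\delta_i>1/2$, and so $a^T_{\omega_i}\le4\delta_i$. It follows that
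$$c=\sum_{i\le N}a^T_{\omega_i}\le(1+2\varepsilon)T_L+4C.$$
Put $\rho=(1-2\varepsilon)\min\{1,\sigma\}$. For large $n$, we thus have $T_L\ge\rho\sqrt n$ on $G\setminus A$.

*Step 4: conclusion.* Take $\varepsilon$ small enough that $\rho^2>\varepsilon$. Proposition 5 and (9) give
$$MP\ge\mathbb P(A)+\big(1-\mathbb P(A)-2/K-o(1)\big)(\rho^2-\varepsilon)\ge\rho^2-\varepsilon-2/K-o(1).$$
Let $K\to\infty$ and $\varepsilon\to0$. □

For fixed $\alpha$, the chi-square calibration has $c/n\to1/2$. It therefore achieves the best limiting constant for a single observation. The next section shows that this fails for batches.

## 6 THE VALUE OF A BATCH OF OBSERVATIONS

### 6.1 Batches of Any Size

**Theorem 3** Let $\beta=m/(N+m)$. For all $n,N,m$ and $c>0$,
$$\beta-\frac{32n}{\beta c}\le\Pi(n,N,m,c)\le\beta\,v_n(1/\beta).$$

*Proof.* The upper bound is Proposition 3. For the lower bound, put $Y=\Lambda_T(q^S)+\Lambda_B(q^S)$. By (3),
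$$\Lambda_T(p)+\Lambda_B(p)=Y+\Lambda_S(p).\tag{10}$$
Taking $p=\pi$ shows that $\mathbb EY\le2(n-1)$. The event $G=\{2Y+4\le\beta c/8\}$ therefore fails with probability at most $32n/(\beta c)$.

Condition on the counts of $S$. Then $B$ is a uniformly random selection of $m$ of the $M$ observations. By Proposition 1(a), it suffices to find an event of conditional probability at least $\beta$ that, together with $G$, implies $\Lambda_T(p^S)<c$. Let $a^*=\max_{j:S_j>0}a^S_j\ge0$.

Suppose first that $2+a^*>\beta c/8$. With conditional probability at least $\beta$, the batch contains a scenario $j$ with $a^S_j=a^*$. Using (2) twice and $\log t\le1+\phi(t)$, we get
$$\Lambda_B(p^S)\ge a^*-1-\log(q^S_j/q^B_j)\ge a^*-2-Y.$$
By (10), $\Lambda_T(p^S)\le c+2Y+2-a^*$, which is less than $c$ on $G$.

Suppose next that $2+a^*\le\beta c/8$. The elementary inequality $\phi(e^{-a})\ge a^2/(2+a_+)$ and (2) give $\sum_{i\le M}(a^S_{\omega_i})^2\le\beta c^2/8$. The sum $Z=\sum_{i\le N}a^S_{\omega_i}$ has conditional mean at most $(1-\beta)c$. By the variance formula for sampling without replacement, its conditional variance is at most
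$$\frac{Nm}{M(M-1)}\cdot\frac{\beta c^2}8\le(1-\beta)\Big(\frac{\beta c}2\Big)^2.$$
By Chebyshev's inequality, $Z<c-\beta c/2$ with conditional probability at least $\beta$. On this event and $G$, (3) gives $\Lambda_T(p^S)\le Y+Z<c$. □

For example, a 95% guarantee that holds for every number of scenarios requires $m\ge19N$, however $\gamma'$ is chosen.

### 6.2 The Critical Level of Robustness

Let $\psi_\lambda(y)=y\log(y/\lambda)-y+\lambda$, and let $Q_\lambda$ be Poisson with mean $\lambda$. Define $F(\lambda)=\mathbb E\psi_\lambda(Q_\lambda)$, with $F(0)=0$, and
$$\kappa_0=\sup_{\lambda>0}F(\lambda),\qquad\kappa_k=\sup_{\lambda>0}\big[(k+1)F(k\lambda)-kF((k+1)\lambda)\big]\quad(k\ge1).$$
Numerically, $\kappa_0\approx0.580$ and $\kappa_1\approx0.612$. The proofs do not use these values.

It is classical that the likelihood ratio departs from its chi-square approximation when cell counts are small (Koehler and Larntz 1980). We need the following uniform version.

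**Proposition 6** For an i.i.d. sample $U$ of any size from any $\pi$ on $n$ scenarios,
$$\operatorname{Var}\Lambda_U(\pi)\le8n,\qquad\Big|\mathbb E\Lambda_U(\pi)-\sum_jF(|U|\pi_j)\Big|\le2\sqrt n.$$
Moreover, $F$ is continuous and has a largest maximizer $\lambda_0>0$, and $1/2<\kappa_0<\kappa_k<\infty$ for every $k\ge1$.

*Proof.* The variance bound is Corollary 1.9 of Agrawal (2022).

Put $\lambda_j=|U|\pi_j$. Then $\Lambda_U(\pi)=\sum_{j:\pi_j>0}\psi_{\lambda_j}(U_j)$. If $Q$ is binomial or Poisson with mean $\lambda$, Chernoff's bound gives $\mathbb P(\psi_\lambda(Q)>y)\le2e^{-y}$. Hence $\mathbb E\psi_\lambda(Q)^2\le4$.

The total variation distance between a binomial law with success probability $\pi_j$ and the Poisson law of the same mean is at most $\pi_j$ (Barbour and Hall 1984). Since $\psi_\lambda\ge0$, a maximal coupling and the Cauchy–Schwarz inequality give $|\mathbb E\psi_{\lambda_j}(U_j)-F(\lambda_j)|\le2\sqrt{\pi_j}$. These errors sum to at most $2\sqrt n$.

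The Poisson series shows that $F$ is continuous on $[0,\infty)$, and the second-moment bound gives $0\le F\le2$. As $\lambda\to\infty$, the variable $2\psi_\lambda(Q_\lambda)$ converges in distribution to $\chi^2_1$. Uniform integrability gives $F(\lambda)\to1/2$. On the other hand,
$$F(1)\ge e^{-1}\Big(\log2+\frac{\log3}2+\frac{\log4}6\Big)>0.54.$$
Thus $\kappa_0>1/2$, and a largest maximizer $\lambda_0$ exists. Taking $\lambda=\lambda_0/k$ gives
$$\kappa_k\ge\kappa_0+k\big[\kappa_0-F((k+1)\lambda_0/k)\big]>\kappa_0.\qquad\square$$

**Theorem 4** Fix an integer $k\ge1$, let $N=km$, and let $n\to\infty$ and $c\to\infty$.

(a) If $\liminf c/n>\kappa_k$, then $\Pi(n,km,m,c)\to1/(k+1)$, uniformly in $m$.

(b) If $\limsup c/n<\kappa_k$, then $\inf_m\Pi(n,km,m,c)\to0$. More precisely, there are allocation problems, with $m$ of order $c$, in which the following holds with probability tending to one: both ambiguity sets contain $\pi$, and $z^*<z_N<z_M$.

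(c) Let $c=\chi^2_{n-1,1-\alpha}/2$ for a fixed $\alpha\in(0,1)$. For any fixed $C$, the problems in (b) can be chosen so that also $z_M-z^*>C(z_N-z^*)$ with probability tending to one.

*Proof.* (a) Take $p=\pi$ in (7). Proposition 6 gives
$$\mathbb E\Delta\le\sum_j\big[(k+1)F(km\pi_j)-kF((k+1)m\pi_j)\big]+2(2k+1)\sqrt n\le n\kappa_k+2(2k+1)\sqrt n.$$
It also shows that the standard deviation of $\Delta$ is at most $(2k+1)\sqrt{8n}$. Hence $\mathbb P(\Delta<c)\to1$, uniformly in $m$ and $\pi$. Propositions 2 and 3 now give matching bounds.

(b) Choose $\kappa$ and $\lambda$ such that
$$\max\{\kappa_0,\ \limsup c/n\}<\kappa<(k+1)F(k\lambda)-kF((k+1)\lambda).\tag{11}$$
Use the allocation problem with $d=\lfloor c/\kappa\rfloor$ and $m=\lceil\lambda d\rceil$. Then $d\to\infty$, and $d\le n-1$ for large $n$. Proposition 6, applied to the $d$ sites, gives
$$\Lambda_T(\pi)/d\to F(k\lambda),\qquad\Lambda_S(\pi)/d\to F((k+1)\lambda)$$
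in probability. Both limits are below $\kappa=\lim c/d$, so both ambiguity sets contain $\pi$ with probability tending to one.

Put $t_i=(\kappa-F(i\lambda))/(i\lambda)>0$. By Proposition 4, in probability,
$$d(z_N-z^*)\to1-e^{-t_k},\qquad d(z_M-z^*)\to1-e^{-t_{k+1}}.\tag{12}$$
The right inequality in (11) is equivalent to $t_{k+1}>t_k$, which proves (b).

(c) Here $c/n\to1/2<\kappa_0$. Take $\lambda=\lambda_0/k$. Then (11) holds for all $\kappa$ slightly above $\kappa_0$. As $\kappa\downarrow\kappa_0$, we have $t_k\to0$, while $t_{k+1}$ has a positive limit. Fix $\kappa$ so that the ratio of the limits in (12) exceeds $C$. □

The rise in cost is not a correction of an optimistic first estimate. In these problems the first ambiguity set already contains the true distribution, and the new data make the estimate more conservative. Proposition 6 shows that $\liminf c/n>\kappa_0$ suffices for coverage. For $c/n$ between $\kappa_0$ and $\kappa_k$, the method therefore covers every true distribution with probability tending to one, and yet offers no positive limiting guarantee that a batch lowers the cost.

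## 7 CONCLUSION AND FUTURE WORK

We determined, in several asymptotic regimes, the best general guarantee that new data lower the optimal cost of LRLP-2. For one observation and a fixed number of scenarios, it exceeds the record probability $1/(N+1)$ by an iterated logarithmic factor. With many scenarios, the critical value of $\log(1/\gamma')$ is $\sqrt n$ for one observation and $\kappa_kn$ for a batch of size $N/k$. The examples also limit data-dependent guarantees, since a lower bound on the conditional probability of a decrease that is valid for every sample cannot have a larger mean than the unconditional probability.

These are worst-case results about the sign of the change. The ladder uses costs of very different magnitudes. In the allocation problem the changes in (12) are of order $1/d$, as is the entire benefit of the stored water, and the number of first-stage variables grows. It would be useful to find the corresponding guarantees when that number is bounded. The critical level of robustness when $m$ does not divide $N$, and the extension to other $\phi$-divergences, are also left open.
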